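# Optimal exponents for exact inference in random fields on complete graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines the cost of exact inference for $K$-valued random fields on complete graphs with homogeneous pairwise factors. Flach solved this task with $\mathcal O(n^K)$ arithmetic operations on long numbers. For every fixed $K\ge 2$, we show that the optimal exponent is $K$ for bit operations and $K-1$ for division-free arithmetic operations. The lower bounds assume that satisfiability with clauses of unrestricted length cannot be decided exponentially faster than by exhaustive search. They hold already for Potts models whose unary factors are positive integers not exceeding $n^2$. For complete bipartite graphs, the optimal arithmetic exponent is $K-1$ as well. Under the same assumption, the permanent of an integer matrix of rank $K$ has bit complexity $n^{K\pm o(1)}$, and a single elementary symmetric polynomial of $n$ small integers requires essentially quadratic time.

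## 1 Introduction

Exactly solvable graphical models supply the reference values against which approximate inference is measured. Flach [1] proposed random fields on complete graphs with one common pairwise factor and arbitrary unary factors for this purpose. For $n$ vertices and $K$ labels, his recursion gives the partition function and the unary marginals in $\mathcal O(n^K)$ arithmetic operations. On integer inputs it handles numbers with about $n$ digits, so it costs about $n^{K+1}$ bit operations. His bound for complete bipartite graphs is $\mathcal O(n_1^Kn_2^K)$.

Fast polynomial multiplication saves a factor of $n$, as is known from binary cardinality models [2]. The same polynomials occur in Barvinok's algorithm for permanents of low rank [3]. On the negative side, finding the most probable labelling of a homogeneous Potts clique is NP-hard if the number of labels is unbounded [4]. We know of no earlier lower bound that matches these algorithms for a fixed $K\ge3$.

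We show here that one factor of $n$ is all that can be saved, in either way of counting. The result is a reduction, which becomes a lower bound under the following assumption. All logarithms are binary.

**CNF hypothesis.** *There is no $\delta>0$ for which a randomised algorithm decides, in time $\mathcal O(2^{(1-\delta)\nu})$, the satisfiability of all CNF formulas with $\nu$ variables and at most $2^{\nu/\log^4\nu}$ clauses.*

It matters that the clauses may be long. The subexponential algorithms announced in 2026 refute the Strong Exponential Time Hypothesis for clauses of bounded length. The hypothesis of Cygan et al. [6] for general formulas remains open [5, Section 1.2]. It excludes running time $2^{(1-\delta)\nu}\mu^{\mathcal O(1)}$ for $\mu$ clauses. Ours is formally somewhat stronger because we limit $\mu$. To refute ours, one would still need a single $\delta$ that works for all formulas of polynomial size, and we know of no such algorithm.

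The main idea is to read the partition function modulo a prime $p$ of order $n$. Then (i) each vertex removes a hyperplane from $\mathbb F_p^{K-1}$, and the partition function is a weighted sum over the remaining points; (ii) the hyperplanes can be placed so that only satisfying assignments remain; (iii) the prime itself can carry a further part of the assignment. Hence one exact value answers a search over $n^{K-o(1)}$ assignments. Splitting the variables into $K$ blocks is standard [7], and encoding assignments by residues goes back at least to [8].

## 2 The model class; upper bounds

Fix $K\ge2$ and put $d=K-1$. We consider the distribution

$$
\Pr(x)=\frac1Z\prod_{\{i,j\}\subseteq V}g(x_i,x_j)\prod_{i\in V}q_i(x_i)
$$

on labellings $x\colon V\to\{1,\dots,K\}$, where $|V|=n$ and $g$ is symmetric. The factors are positive integers bounded by a polynomial in $n$.

*Time* means bit operations on a random access machine, and $\tilde{\mathcal O}$ hides powers of $\log n$. An *arithmetic algorithm* is a sequence of additions, subtractions and multiplications that starts from $0$, $1$, the factors and the reciprocals $1/g(k,l)$. The sequence depends only on the graph and can be generated in time nearly linear in its length. We use the standard nearly linear algorithms for integer multiplication, division, gcd and simultaneous reduction modulo many primes [9], and for polynomial multiplication over any ring [10].

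Following [1], group the labellings by their vector $\mathbf m=(m_1,\dots,m_K)$ of label counts. Then

$$
Z=\sum_{\mathbf m}G(\mathbf m)H(\mathbf m),\qquad
G(\mathbf m)=\prod_{k<l}g(k,l)^{m_km_l}\prod_k g(k,k)^{\binom{m_k}{2}}. \tag{1}
$$

The unary contributions $H(\mathbf m)$ are the coefficients of

$$
P(t)=\prod_{i\in V}\bigl(q_i(1)t_1+\dots+q_i(d)t_d+q_i(K)\bigr)=\sum_{\mathbf m}H(\mathbf m)\,t^{\mathbf m}, \tag{2}
$$

where $t^{\mathbf m}=t_1^{m_1}\cdots t_d^{m_d}$. A unary marginal is $\Pr(x_i=k)=Z_{ik}/Z$, where $Z_{ik}$ is obtained from $Z$ by setting $q_i(l)=0$ for $l\ne k$.

The upper bounds need only standard techniques. Multiply the factors of (2) along a balanced tree. A product of $s$ factors has $\mathcal O(s^d)$ coefficients with $\mathcal O(s\log n)$ bits each. By Kronecker substitution, its node costs $\tilde{\mathcal O}(s^d)$ arithmetic operations, or time $\tilde{\mathcal O}(s^{d+1})$. All $H(\mathbf m)$ are therefore obtained with $\tilde{\mathcal O}(n^{K-1})$ operations, or in time $\tilde{\mathcal O}(n^K)$.

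Repeated squaring evaluates (1) within the same number of arithmetic operations. The Baur–Strassen theorem [11] then gives all $Z_{ik}=q_i(k)\,\partial Z/\partial q_i(k)$ at the price of a constant factor.

The time bound for (1) needs more care, because $G(\mathbf m)$ can have about $n^2$ bits. Fix $m_3,\dots,m_K$ and let $r=n-m_3-\dots-m_K$. Write $G_j,H_j$ for the values at $(j,r-j,m_3,\dots,m_K)$. Relabelling one vertex affects $n-1$ edges, so $G_{j+1}/G_j=\xi_j/\eta_j$ with integers of $\mathcal O(n\log n)$ bits. By Horner's rule, $\sum_jG_jH_j/G_0$ is the quotient of the two entries of

$$
\begin{pmatrix}\xi_0&\eta_0H_0\\0&\eta_0\end{pmatrix}\cdots
\begin{pmatrix}\xi_{r-1}&\eta_{r-1}H_{r-1}\\0&\eta_{r-1}\end{pmatrix}
\begin{pmatrix}H_r\\1\end{pmatrix}.
$$

A balanced product thus gives $\sum_jG_jH_j$ in time $\tilde{\mathcal O}(n^2)$. There are $\mathcal O(n^{K-2})$ such sums, which proves the following.

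**Theorem 1.** *The partition sum, all $H(\mathbf m)$ and any one unary marginal can be computed exactly in time $\tilde{\mathcal O}(n^K)$. An arithmetic algorithm computes $Z$ and all $Z_{ik}$ with $\tilde{\mathcal O}(n^{K-1})$ operations.*

## 3 The partition function modulo a prime

We begin with a binary example. The middle coefficient of $(t+1)(t+2)\cdots(t+6)$ is $735=3\cdot5\cdot7^2$. It is divisible by $5$ and $7$ because the polynomial vanishes at every non-zero residue of these primes.

To generalise this, let $p$ be a prime and $T=(\mathbb F_p^*)^d$. For two quantities $W$ we shall derive a representation

$$
W\equiv\sum_{t\in T}w(t)P(t)\pmod p. \tag{3}
$$

It holds for all integer unary factors, and the weights $w\colon T\to\mathbb F_p$ *do not depend on these factors*. We shall also show that, for suitable primes,

$$
\bigl|\{t\in T: w(t)\ne0\}\bigr|=\Omega(p^d). \tag{4}
$$

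**A single coefficient.** Let $n=K(M-2)$ for an integer $M\le p$, and put $\mathbf m^*=(n/K,\dots,n/K)$. Take $W=H(\mathbf m^*)$ and $w(t)=(-1)^dt^{-\mathbf m^*}$.

The sum of $\tau^j$ over $\tau\in\mathbb F_p^*$ is $-1$ if $p-1$ divides $j$, and $0$ otherwise. So the right side of (3) is the sum of those $H(\mathbf m)$ with $m_k\equiv M-2\pmod{p-1}$ for all $k\le d$. The congruence then holds for $k=K$ too, because the counts add up to $n$. Since $M-2<p-1$, every $m_k$ is at least $M-2$. This forces $\mathbf m=\mathbf m^*$ and proves (3). No weight vanishes, so (4) holds.

**The partition sum.** We use pairwise factors of the form

$$
g(k,l)=\alpha^{J_{kl}}, \tag{5}
$$

where $\alpha\ge2$ is an integer and $J$ is a fixed symmetric matrix of non-negative integers. Let $\mathbf e_k$ be the standard basis vectors, and put $\mathbf f_k=\mathbf e_k-\mathbf e_K$ for $k\le d$. Call $J$ *regular* if its diagonal is constant and the $d\times d$ matrix

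$$
A_{kl}=\mathbf f_k^\top J\,\mathbf f_l
$$

is non-singular. Both the ferromagnetic Potts model $J=I$ and the antiferromagnetic one $J=\mathbf 1\mathbf 1^\top-I$ are regular, with $|\det A|=K$.

Let $J$ be regular and $p\nmid\alpha$. We have $G(\mathbf m)=\alpha^{E(\mathbf m)}$ with

$$
E(\mathbf m)=\tfrac12\bigl(\mathbf m^\top J\mathbf m-J_{11}n\bigr).
$$

This is an integer for every integer vector with sum $n$. For $z\in\mathbb Z^d$ put $\mathbf m(z)=n\mathbf e_K+\sum_kz_k\mathbf f_k$ and $\phi(z)=\alpha^{E(\mathbf m(z))}\in\mathbb F_p^*$. Increasing $z_k$ by $s$ increases the exponent by

$$
s\,(Az)_k+s\,n\,\mathbf f_k^\top J\mathbf e_K+s^2A_{kk}/2, \tag{6}
$$

where $A_{kk}/2=J_{11}-J_{kK}$ is an integer.

Taking $s=p-1$ shows that $\phi$ has period $p-1$ in each coordinate. The characters $z\mapsto t^z$, $t\in T$, form a basis of the $\mathbb F_p$-valued functions with these periods. Hence

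$$
\phi(z)=\sum_{t\in T}w(t)\,t^z
$$

with unique weights, not all zero. Inserting this into (1) gives (3) for $W=Z$.

Taking $s=1$ in (6) shows that a unit step in $z_k$ multiplies $\phi(z)$ by $c_k\chi_k^z$. Here $c_k\neq0$ is a constant and $\chi_k=(\alpha^{A_{k1}},\dots,\alpha^{A_{kd}})\in T$. Comparing the coefficients of the character belonging to $\chi_kt$ gives

$$
(\chi_kt)_k\;w(\chi_kt)=c_k\,w(t).
$$

The support of $w$ is therefore a non-empty union of cosets of the subgroup generated by $\chi_1,\dots,\chi_d$. If $\alpha$ is a primitive root modulo $p$, the index of this subgroup is

$$
\bigl|\mathbb Z^d/(A\mathbb Z^d+(p-1)\mathbb Z^d)\bigr|\le|\det A|.
$$

So (4) holds whenever $\alpha$ is a primitive root modulo $p$.

## 4 Lower bounds for complete graphs

Let a CNF formula with $\nu$ variables and at most $\mu=\lfloor2^{\nu/\log^4\nu}\rfloor$ clauses be given, where $\nu$ is large. We may assume that no clause contains a variable twice. We shall turn the formula into $2^{o(\nu)}$ random fields with $n=2^{\nu/K+o(\nu)}$ vertices each.

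**Shortening the clauses.** We first apply Schuler's branching [12] with $L=\lceil\nu/\log^3\nu\rceil$. While some clause has more than $L$ literals, create two formulas. In one, the clause is replaced by its first $L$ literals. In the other, these literals are set to false and the formula is simplified. The original is satisfiable if and only if at least one of the two is.

Along any branch, the first option occurs at most $\mu$ times and the second at most $r=\lfloor\nu/L\rfloor$ times. The process therefore ends with at most

$$
\binom{\mu+r}{r}\le(\mu+1)^r=2^{\mathcal O(\nu/\log\nu)}
$$

formulas. We treat each of them separately, as a formula in all $\nu$ variables. From now on every clause has at most $L$ literals.

**Testing a clause by one linear form.** Put $h=\lceil\log^2\nu\rceil$ and $R=\lceil\nu/(Kh)\rceil$. After adding unused variables, split the variables into $K$ *blocks*, each consisting of $R$ *groups* of $h$ variables. Give each of the $KR$ groups its own prime between $2^h$ and $2^{h+1}$. There are $\Omega(2^h/h)$ such primes, which is enough. Let

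$$
N=2^{(h+1)R}=2^{\nu/K+o(\nu)},\qquad \Lambda=2^{(h+1)L}=2^{o(\nu)},
$$

and write $[N]=\{0,\dots,N-1\}$.

A vector $y\in[N]^K$ encodes the following assignment: a group in block $k$ with prime $\pi$ receives the last $h$ binary digits of $y_k\bmod\pi$. By the Chinese remainder theorem, every assignment is encoded by some $y$. We call $y$ a *solution* if its assignment satisfies the formula.

For a clause $C$, let $\lambda^C_k$ be the product of the primes of those groups that contain a variable of $C$ and lie *outside* block $k$. Then $1\le\lambda_k^C\le\Lambda$, and

$$
s_C(y)=\sum_{k=1}^K\lambda^C_k\,y_k\in[K\Lambda N].
$$

Consider a group in block $k$ that contains a variable of $C$. Its prime $\pi$ divides $\lambda_l^C$ for all $l\ne k$, but does not divide $\lambda_k^C$. Hence

$$
y_k\equiv s_C(y)/\lambda_k^C\pmod\pi,
$$

and $s_C(y)$ determines the values of all variables of $C$. Apply this decoding to every $c\in[K\Lambda N]$, and let $S_C$ consist of those $c$ whose decoded values violate $C$. Then

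$$
y\text{ is a solution}\iff s_C(y)\notin S_C\text{ for all }C. \tag{7}
$$

**The unary factors.** Put $M_0=8K\mu\Lambda^2N$. The construction has three parameters, which will be chosen at random:

- an integer $M$ with $M_0\le M\le4M_0$;
- sets $Y_1,\dots,Y_d\subseteq[N]$;
- a vector $b\in\mathbb Z^d$ with $2\Lambda M\le b_k<2\Lambda M+2M$ for all $k$.

Consider the following affine forms in $u=(u_1,\dots,u_d)$, with integer $c$:

$$
u_k-c\qquad\text{for }k\le d,\ -N\le c<M,\ c\notin Y_k, \tag{8}
$$

$$
\sum_{k\le d}\lambda^C_ku_k-\lambda^C_KM-c\qquad\text{for every clause }C\text{ and }c\in S_C. \tag{9}
$$

Their number is at most $d(M+N)+\mu K\Lambda N\le dM+M/4$. This is less than

$$
n=K(M-2)=2^{\nu/K+o(\nu)}.
$$

Repeat one of the forms until there are exactly $n$. Then substitute $u=Bt+b$, where $B=I+\mathbf 1\mathbf 1^\top$ is a $d\times d$ matrix of determinant $K$.

All coefficients of the resulting forms in $t$ are positive integers. For the constant terms this follows from $b_k\ge2\Lambda M$ and $c<M$. No coefficient exceeds $4K\Lambda^2M\le M^2\le n^2$. We take these coefficients as the unary factors of $n$ vertices, so that the product of the forms is the polynomial $P$ in (2).

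**The points that remain.** Let $\mathcal P$ be the set of primes $p$ with $M\le p<M+N$. All of them lie between $K+1$ and $n$. We claim that, for $p\in\mathcal P$ and $t\in\mathbb F_p^d$,

$$
P(t)\ne0\iff
\begin{array}{l}
Bt+b\equiv(y_1,\dots,y_d)\text{ for some }y_k\in Y_k\\
\text{such that }(y_1,\dots,y_d,\,p-M)\text{ is a solution.}
\end{array} \tag{10}
$$

The range $-N\le c<M$ contains more than $p$ integers, so it meets every residue class. An element $y_k\in Y_k$ is the only member of its class in this range, because $y_k-p<-N$ and $y_k+p\ge M$. Hence all forms (8) are non-zero exactly when each $u_k$ is congruent to some $y_k\in Y_k$.

At such a point put $y_K=p-M\in[N]$. Since $-M\equiv y_K\pmod p$, the form (9) takes the value $s_C(y)-c$. Both $s_C(y)$ and $c$ lie in $[K\Lambda N]$, and $K\Lambda N\le p$. So the form vanishes modulo $p$ exactly when $s_C(y)=c$. Now (7) gives (10).

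The unary factors do not depend on $p$. One random field thus serves all primes in $\mathcal P$, and each prime selects its own assignment to the last block.

Let $W$ be $H(\mathbf m^*)$, or the partition sum for the factors (5) with $2\le\alpha<M$. Let $D\le4^n$ be the product of the primes in $\mathcal P$. By (3) and (10), **if the formula is unsatisfiable, then $D$ divides $W$**, whatever the parameters are.

**Avoiding cancellation.** Suppose now that there is a solution $y^*$. We choose the parameters in three stages.

1. *The prime.* Choose $M$ uniformly and put $p=M+y_K^*$. There are $\Omega(M_0/\nu)$ primes between $2M_0$ and $4M_0$, and each is a possible value of $p$. So $p\in\mathcal P$ with probability $\Omega(1/\nu)$.

   Choose $\alpha$ uniformly from $\{2,\dots,M-1\}$. This set contains at least $\varphi(p-1)-N$ primitive roots modulo the prime $p$. Euler's function satisfies $\varphi(p-1)=\Omega(M/\nu)$, while $N\le M/\Lambda=o(M/\nu)$. Altogether, $p$ is a prime with primitive root $\alpha$ with probability $\Omega(\nu^{-2})$.

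2. *The sets.* We isolate one solution, in the spirit of [13]. Independently for each $k$, choose $j$ uniformly from $\{1,\dots,\log N+1\}$. Put each element of $[N]$ into $Y_k$ independently with probability $2^{-j}$.

   For a non-empty $U\subseteq[N]$, one of the values of $j$ satisfies $2|U|\le2^j<4|U|$. Given that value,
   $$
   \Pr\bigl(|U\cap Y_k|=1\bigr)=|U|\,2^{-j}(1-2^{-j})^{|U|-1}\ge\tfrac18 .
   $$
   Start with the solutions whose last coordinate is $y_K^*$. Apply this estimate to the set of their first coordinates, then to the second coordinates of those retained by $Y_1$, and so on. With probability $\Omega(\nu^{-d})$, exactly one of them has $y_k\in Y_k$ for all $k\le d$.

3. *The shift.* Suppose that the first two stages have succeeded. By (10), $P$ is non-zero at exactly one point of $\mathbb F_p^d$, namely
   $$
   t^*=B^{-1}\bigl((y_1,\dots,y_d)-b\bigr).
   $$
   Choose $b$ uniformly. Each $b_k$ ranges over $2M\ge p$ consecutive integers, so $t^*$ takes every value with probability at least $(2M)^{-d}$. The weights do not depend on $b$. By (4), we have $t^*\in T$ and $w(t^*)\ne0$ with probability $\Omega(1)$.

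If all three stages succeed, then $W\equiv w(t^*)P(t^*)\not\equiv0\pmod p$. Hence, **if the formula is satisfiable, then $D\nmid W$ with probability $\Omega(\nu^{-K-1})$**.

**Marginal probabilities.** A marginal given as a reduced fraction need not reveal $Z$, so it requires a separate argument. Replace one of the repeated forms by $t_1+\dots+t_d+1$, and call its vertex $o$. The product $P'$ of the other $n-1$ forms still satisfies (10). If the three stages succeed, then (3), applied to $Z_{ok}$, gives

$$
Z_{oK}\equiv w(t^*)P'(t^*)\not\equiv0,\qquad Z_{ok}\equiv t_k^*\,Z_{oK}\pmod p\quad(k\le d).
$$

Therefore the fraction $\Pr(x_o=k)/\Pr(x_o=K)$, in lowest terms, has a denominator prime to $p$ and is congruent to $t^*_k$.

Reduce these $d$ fractions modulo every $p\in\mathcal P$ that divides none of the denominators. For each resulting $t$, test whether $\bigl((Bt+b)\bmod p,\ p-M\bigr)$ is a solution. This finds a solution with probability $\Omega(\nu^{-K-1})$ if there is one, and it never reports a false one.

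**The running time.** We make $\nu^{K+2}$ independent trials for each of the $2^{o(\nu)}$ shortened formulas. A trial makes at most $K$ calls to the inference algorithm. Its other work takes time $n\,2^{o(\nu)}$, plus time nearly linear in the length of the answers. If the inference algorithm errs with probability at most $1/3$, a majority vote over $\mathcal O(\nu)$ runs makes its errors negligible.

An inference time of $\mathcal O(n^{K-\varepsilon})$ with $\varepsilon\le1$ thus gives total time $2^{(1-\varepsilon/K)\nu+o(\nu)}$. The same holds if one residue $W\bmod p$ costs $\mathcal O(n^{K-1-\varepsilon})$, because $|\mathcal P|\le n$. We have proved our main result.

**Theorem 2.** *Fix $K\ge2$, a regular matrix $J$ and $0<\varepsilon\le1$. Consider random fields on complete graphs with $n$ vertices, where $K$ divides $n$, with pairwise factors $\alpha^{J_{kl}}$, $2\le\alpha\le n$, and unary factors in $\{1,\dots,n^2\}$. Let $W$ be either $Z$ or $H(n/K,\dots,n/K)$. Suppose that a randomised algorithm does one of the following:*

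*(a) it computes $W$, or merely decides whether a given integer $D\le4^n$ divides $W$, in time $\mathcal O(n^{K-\varepsilon})$;*

*(b) it computes a given unary marginal as a fraction in time $\mathcal O(n^{K-\varepsilon})$;*

*(c) it computes $W$ modulo a given prime $p$ with $\alpha<p\le n$ in time $\mathcal O(n^{K-1-\varepsilon})$.*

*Then satisfiability of CNF formulas with $\nu$ variables and at most $2^{\nu/\log^4\nu}$ clauses can be decided in randomised time $2^{(1-\varepsilon/K)\nu+o(\nu)}$.*

An arithmetic algorithm can be run modulo $p$ at polylogarithmic cost per operation, so (c) covers it. Under the CNF hypothesis, **both exponents in Theorem 1 are therefore optimal for every $K$**.

*Remark 1 (fixed pairwise factors).* A recent preprint [14] proves that, for every non-square integer $\alpha\ge2$ and all large $x$, at least $c_\alpha x/\log^2x$ primes in $(x,2x)$ have $\alpha$ as a primitive root, where $c_\alpha>0$. This was known before under the generalised Riemann hypothesis [15]. With $x=2M_0$, it gives the probability $\Omega(\nu^{-2})$ in stage 1 without a random choice of $\alpha$. If $\alpha$ is a square, first replace $(\alpha,J)$ by $(\sqrt\alpha,2J)$ as often as necessary. By this result, Theorem 2 also holds for *every fixed* integer $\alpha\ge2$. Nothing else in this note depends on [14].

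*Remark 2 (elementary symmetric polynomials).* For $K=2$ the forms are $a_it+c_i$. Each $a_i$ divides $\Pi$, defined as twice the product of the primes of the second block. The numbers $\beta_i=\Pi c_i/a_i$ are positive integers not exceeding $n^3$, and

$$
\Pi^{n/2}H(\mathbf m^*)=\sigma_{n/2}(\beta_1,\dots,\beta_n)\prod_i a_i ,
$$

where $\sigma_{n/2}$ is the elementary symmetric polynomial. Since $\Pi\le2N<M$, the number $D$ divides $\sigma_{n/2}(\beta)$ exactly when it divides $H(\mathbf m^*)$.

Under the CNF hypothesis, $\sigma_{n/2}(\beta)$ therefore cannot be computed in time $\mathcal O(n^{2-\varepsilon})$. This is so although the input, the output and the number of arithmetic operations are all nearly linear in $n$. The same bound holds for the exact probability that $n$ independent biased coins show $n/2$ heads. For odds $\beta_i$, that probability equals $\sigma_{n/2}(\beta)/\prod_i(1+\beta_i)$.

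*Remark 3 (permanents).* Let $Q,Q'$ be given $n\times K$ integer matrices with entries of $\mathcal O(\log n)$ bits. Let $H_Q,H_{Q'}$ be the coefficients (2) formed from their rows. Barvinok's formula [3]

$$
\operatorname{per}(QQ'^\top)=\sum_{\mathbf m}m_1!\cdots m_K!\;H_Q(\mathbf m)H_{Q'}(\mathbf m)
$$

can be evaluated in time $\tilde{\mathcal O}(n^K)$ as in Section 2. If $Q'$ contains each unit vector $n/K$ times as a row, the permanent is $((n/K)!)^KH_Q(\mathbf m^*)$. Under the CNF hypothesis, the optimal exponent for the exact permanent of rank at most $K$ is thus $K$.

## 5 Models on complete bipartite graphs

Now let the factor $g$, still symmetric, act on the edges between two parts $V_1,V_2$ of sizes $n_1,n_2$. Let $H_1,H_2$ be their unary contributions. If the parts have label counts $\mathbf a$ and $\mathbf m$, the pairwise factors contribute

$$
\prod_{k,l}g(k,l)^{a_km_l}=\frac{G(\mathbf a+\mathbf m)}{G(\mathbf a)\,G(\mathbf m)}.
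$$

This is a multivariate form of Bluestein's identity [16]. It gives

$$
Z=\sum_{\mathbf s}G(\mathbf s)\sum_{\mathbf a+\mathbf m=\mathbf s}\frac{H_1(\mathbf a)}{G(\mathbf a)}\cdot\frac{H_2(\mathbf m)}{G(\mathbf m)}.
$$

The inner sums are the coefficients of one product of polynomials in $d$ variables. So $Z$ costs $\tilde{\mathcal O}((n_1+n_2)^{K-1})$ arithmetic operations, and by [11] so do all $Z_{ik}$ together.

For the lower bound, take the factors (5) with $J$ regular. Let $V_2$ consist of the $n$ vertices constructed in Section 4, with polynomial $P$. Let $V_1$ consist of

$$
n_1=\bigl\lfloor(M-2)/\|A\|\bigr\rfloor=\Theta(n)
$$

vertices with all unary factors equal to $1$. Here $\|A\|$ is the largest absolute row sum of $A$. Summing over the labels in $V_2$ first gives

$$
Z=\sum_{\mathbf a}\frac{n_1!}{a_1!\cdots a_K!}\;\alpha^{n(J\mathbf a)_K}\,P\bigl(t(\mathbf a)\bigr),
\qquad t(\mathbf a)_k=\alpha^{\mathbf f_k^\top J\mathbf a}. \tag{11}
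$$

Modulo any $p\in\mathcal P$, this is a representation of the form (3). None of its coefficients vanishes, because $n_1<p$.

Two distinct count vectors of $V_1$ differ by $\sum_kz_k\mathbf f_k$ with $z\ne0$ and $|z_k|\le n_1$. The exponents of their points $t(\mathbf a)$ differ by $Az$. This vector is non-zero, and its entries have absolute value at most $M-2<p-1$. If $\alpha$ is a primitive root, the points $t(\mathbf a)$ are therefore distinct modulo $p$. There are $\binom{n_1+d}{d}=\Omega(p^d)$ of them, which proves (4).

Section 4 used no property of $Z$ other than (3) and (4). We obtain the following result.

**Theorem 3.** *Consider $K$-valued random fields on complete bipartite graphs with $n_1+n_2$ vertices and one common symmetric pairwise factor. An arithmetic algorithm computes $Z$ and all $Z_{ik}$ with $\tilde{\mathcal O}((n_1+n_2)^{K-1})$ operations. Under the CNF hypothesis, this exponent is optimal, and neither $Z$ nor a given unary marginal can be computed exactly in time $\mathcal O((n_1+n_2)^{K-\varepsilon})$ for any $\varepsilon>0$. The lower bounds hold already for Potts models with $n_1=\Theta(n_2)$.*

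## 6 Conclusion

Under the CNF hypothesis, the algorithm of [1] for complete graphs can be accelerated by one factor of $n$ and by no higher power. The exact partition sum, one exact marginal and even one entry $H(\mathbf m)$ of the dynamic programming table all have bit complexity $n^{K\pm o(1)}$. For complete bipartite graphs with parts of comparable size, the arithmetic exponent falls from $2K$ to $K-1$ and no further.

These bounds concern exact values and do not exclude faster approximation to a few digits. The arithmetic lower bound does not cover general divisions, whereas the bound on bit operations covers all algorithms. For bipartite graphs, running the arithmetic algorithm modulo $\tilde{\mathcal O}((n_1+n_2)^2)$ small primes gives the bit exponent $K+1$. We leave open whether the lower bound $K$ can be attained there.
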